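\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of an Error Bound\\ on a Mixed Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z$ be an integer valued random variable and $X$ an independent Gaussian with standard deviation $\sigma<1/2$. Melbourne, Talukdar, Bhaban and Salapaka bounded the deficit in the inequality $h(X+Z)\le H(Z)+h(X)$ uniformly in the law of $Z$. We give a short proof of their theorem, with the smaller bound $3e^{-1/(8\sigma^2)}$. The proof uses the inequality $\ln t\le t-1$, a telescoping sum, and the Gaussian moment generating function.
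\end{abstract}

\section{Introduction}
A discrete quantity observed in Gaussian noise is distributed as a Gaussian mixture. The output of a digital communication channel is one example. Another is a memory bit subject to thermal fluctuations, whose entropy enters the cost of erasure \cite{Landauer}. The entropy of such a mixture has no known closed form. When the noise is weak it is natural to replace it by the entropy of the signal plus the entropy of the noise, and one then needs to know the error.

Suppose that $Z$ is integer valued and that $X\sim\mathcal N(0,\sigma^2)$ is independent of $Z$, with $\sigma<1/2$. The main theorem of Melbourne, Talukdar, Bhaban and Salapaka \cite[Theorem III.1]{MTBS} states that the deficit $\delta(X,Z)=H(Z)+h(X)-h(X+Z)$ satisfies
\begin{equation}\label{eq:MTBS}
0\le\delta(X,Z)\le\frac{e^{-1/(8\sigma^2)}}{\sqrt{2\pi}}\left(\frac1{2\sigma}+7\right).
\end{equation}
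Their proof bounds $\delta(X,Z)$ by an integral involving the periodized Gaussian density. It then estimates that density, splits the integral at $\pm1/2$, integrates by parts, and bounds a Gaussian tail. Extensions to log-concave noise appear in \cite{MTBMS}.

Other work suggests shorter routes. Kolchinsky and Tracey \cite{KT} bound the entropy of a finite mixture through the Bhattacharyya coefficients of all pairs of components. With a further use of Jensen's inequality, their result bounds the deficit by $\ln\sum_{m\in\Z}e^{-m^2/(8\sigma^2)}$. Furuya et al.\ \cite{Furuya} reduce to pairs through $\ln(1+t)\le\sqrt t$, a device that can be adapted to give a similar series. Kesal \cite[Lemma 5]{Kesal} estimates $h(X)-h(X\bmod 1)$, which equals the integral used in \cite{MTBS}, by a series of integrals, and obtains the optimal order as $\sigma\to0$. Each of these routes compares a component with every other component, treats an integral for each distance $m$, and estimates the resulting series. For a fixed law of $Z$, the small noise behavior is studied in \cite{ABAK,GST}.

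\subsection{Contribution}
We prove \eqref{eq:MTBS} with no comparison of pairs, no series estimate, no splitting of integrals and no tail bound. By Gibbs' inequality, $\delta(X,Z)\le\E[1/\psi(X)]-1$ for every positive function $\psi$ whose integer translates sum to one. We take
\[
\psi(x)=\frac{\sinh a}{\cosh a+\cosh 2ax},\qquad a=\frac1{4\sigma^2}.
\]
The translates of this function telescope, and the mean of its reciprocal is read off from the moment generating function of $X$.

Both ingredients are known. Gibbs' inequality with a trial posterior is the variational bound described by Barber and Agakov \cite{BA}. The proof in \cite{KT}, which is the closest to ours in method, uses it with a trial posterior built from the mixture components. Our $\psi$ is the discretized logistic kernel, used as a likelihood in \cite{Kingma} and as a partition of unity in approximation theory \cite{CC}. What this article adds is the observation that this kernel reduces \eqref{eq:MTBS} to a single exponential moment.

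\subsection{Organization}
Section II proves the two standard facts about the deficit that we need, and Section III proves \eqref{eq:MTBS}. Section IV, which is not needed for that proof, uses the same kernel to measure how sharp the bound is. Sections V and VI contain closing remarks.

\section{Background}
Entropies are in nats, and sums are over $\Z$ unless indicated otherwise. See \cite{CT} for the basic notions.

\begin{defn}
If $P(Z=k)=p_k$ for $k\in\Z$, and $X$ has a bounded density $f$ on $\R$, then
\[
H(Z)=\E[-\ln p_Z],\qquad h(X)=\E[-\ln f(X)].
\]
Both are well defined in $(-\infty,\infty]$.
\end{defn}

Throughout, $X$ and $Z$ are as in this definition, they are independent, and $h(X)$ is finite. Put $Y=X+Z$. The pair $(Z,Y)$ has joint density $p_kf(y-k)$, so $Y$ has the density
\[
g(y)=\sum_kp_kf(y-k)\le\sup f.
\]
Define
\begin{equation}\label{eq:delta}
R=\frac{g(Y)}{p_Zf(X)},\qquad\delta(X,Z)=\E\ln R,
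\end{equation}
where the denominator is positive almost surely. Thus $\delta(X,Z)$ is the conditional entropy $H(Z|Y)$. It agrees with the deficit of Section I.

\begin{prop}\label{prop:identity}
We have $\delta(X,Z)\ge0$ and
\[
H(Z)+h(X)=h(X+Z)+\delta(X,Z).
\]
\end{prop}

\begin{proof}
Since $p_Zf(X)$ is one term of the sum $g(Y)$, we have $R\ge1$. Now take expectations in
\[
-\ln p_Z-\ln f(X)=-\ln g(Y)+\ln R,
\]
where each of the four terms is bounded below.
\end{proof}

Definition \eqref{eq:delta} also makes sense when $H(Z)=\infty$, so we place no restriction on the law of $Z$. The next lemma is Gibbs' inequality.

\begin{lem}\label{lem:gibbs}
If $\psi:\R\to(0,1]$ is measurable and $\sum_k\psi(y-k)=1$ for all $y$, then
\[
\delta(X,Z)\le\E\ln\frac1{\psi(X)}\le\E\frac1{\psi(X)}-1.
\]
\end{lem}

\begin{proof}
The joint density of $(Z,Y)$ cancels the denominator of $R$, so
\[
\E[R\psi(X)]\le\sum_k\int g(y)\psi(y-k)\,dy=1.
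\]
By $\ln t\le t-1$,
\[
\ln R\le R\psi(X)-1+\ln\frac1{\psi(X)}.
\]
Taking expectations gives the first inequality. The second is $\ln t\le t-1$ again.
\end{proof}

\section{Bounds in the Gaussian Case}
For $a>0$ let $G(x)=1/(1+e^{2ax})$, and set
\begin{align}
\psi_a(x)&=G(x-\tfrac12)-G(x+\tfrac12)\nonumber\\
&=\frac{e^{2ax}(e^a-e^{-a})}{1+e^{2ax}(e^a+e^{-a})+e^{4ax}}\nonumber\\
&=\frac{\sinh a}{\cosh a+\cosh 2ax}.\label{eq:kernel}
\end{align}
By the first line, $\sum_k\psi_a(y-k)$ telescopes to $G(-\infty)-G(\infty)=1$. Hence Lemma \ref{lem:gibbs} applies to $\psi_a$.

\begin{thm}\label{thm:main}
Let $Z$ be integer valued, and let $X\sim\mathcal N(0,\sigma^2)$ be independent of $Z$, with $0<\sigma\le\frac12$. Then
\[
0\le\delta(X,Z)\le3e^{-1/(8\sigma^2)}.
\]
In particular, \eqref{eq:MTBS} holds.
\end{thm}

\begin{proof}
Nonnegativity is part of Proposition \ref{prop:identity}. Take $a=1/(4\sigma^2)\ge1$, so that $\E\cosh 2aX=e^{2a^2\sigma^2}=e^{a/2}$. By Lemma \ref{lem:gibbs} and \eqref{eq:kernel},
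\begin{align*}
\delta(X,Z)&\le\frac{\cosh a+e^{a/2}}{\sinh a}-1\\
&=2e^{-a/2}\,\frac{1+e^{-3a/2}}{1-e^{-2a}}\le3e^{-a/2},
\end{align*}
because $e^{-3a/2}<\frac14$ and $e^{-2a}<\frac16$. This is the stated bound. It implies \eqref{eq:MTBS} since $3\sqrt{2\pi}<8\le\frac1{2\sigma}+7$.
\end{proof}

\begin{rmk}
The estimate used only $\E\cosh 2aX\le e^{a/2}$. For $0<\sigma\le\frac12$, the theorem therefore holds for every $X$ independent of $Z$ that has a bounded density and satisfies $\E e^{tX}\le e^{\sigma^2t^2/2}$ for all $t\in\R$. Such an $X$ has finite variance, so $h(X)$ is finite.
\end{rmk}

\section{Sharpness of Bounds}
A fair Bernoulli variable $B$ is used in \cite{MTBS} to show that the exponent $1/(8\sigma^2)$ is optimal. Doubling the parameter of our kernel shows that, for small $\sigma$, the largest possible deficit is very nearly twice the Bernoulli deficit.

\begin{prop}\label{prop:sharp}
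Let $X\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, let $B$ be uniform on $\{0,1\}$ and independent of $X$, and put $r=e^{-1/\sigma^2}$. Then
\[
-\ln(1+r)\le\sup_Z\delta(X,Z)-2\delta(X,B)\le-\ln(1-r),
\]
where the supremum is over integer valued $Z$ independent of $X$.
\end{prop}

\begin{proof}
Take $a=1/(2\sigma^2)$ and put
\[
A_\pm=\frac{f(X\mp1)}{f(X)}=e^{\pm2aX-a}.
\]
Since $A_+A_-=r$,
\[
W:=(1+A_+)(1+A_-)=1+r+A_++A_-.
\]
For $Z=B$, the ratio $R$ is $1+A_+$ when $B=0$ and $1+A_-$ when $B=1$. Hence $\E\ln W=2\delta(X,B)$. By \eqref{eq:kernel} we have $1/\psi_a(X)=W/(1-r)$, so Lemma \ref{lem:gibbs} gives the upper bound.

For the lower bound, let $Z$ be uniform on $\{1,\dots,n\}$ with $n\ge3$. On the event $1<Z<n$, which is independent of $X$,
\[
R\ge1+A_++A_-\ge\frac W{1+r}.
\]
Off this event, $R\ge1$. Therefore
\[
\delta(X,Z)\ge\left(1-\tfrac2n\right)\bigl(2\delta(X,B)-\ln(1+r)\bigr),
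\]
and we let $n\to\infty$.
\end{proof}

By symmetry, $\delta(X,B)=\E\ln(1+A_+)$. As in \cite[Lemma 5]{Kesal}, the substitution $x=\frac12+\sigma^2t$ turns this expectation into
\[
\frac{\sigma e^{-1/(8\sigma^2)}}{\sqrt{2\pi}}\int_\R e^{-t/2-\sigma^2t^2/2}\ln(1+e^t)\,dt.
\]
As $\sigma\downarrow0$, the integral increases to
\[
\int_\R e^{-t/2}\ln(1+e^t)\,dt=\int_\R\frac{dt}{\cosh(t/2)}=2\pi,
\]
where we integrated by parts. Since $r=o(\sigma e^{-1/(8\sigma^2)})$, Proposition \ref{prop:sharp} yields
\[
\sup_Z\delta(X,Z)\sim\sqrt{8\pi}\,\sigma\,e^{-1/(8\sigma^2)}\qquad(\sigma\downarrow0).
\]
We do not claim this asymptotic formula as new. Its upper half also follows from \cite{MTBS} and \cite{Kesal}, and its lower half from the results of \cite{ABAK} on finite constellations.

\section{Conclusion}
Gibbs' inequality with the discretized logistic kernel bounds the deficit by one exponential moment of the noise. For integer valued $Z$ and independent Gaussian $X$ with $\sigma\le1/2$, this gives $\delta(X,Z)\le3e^{-1/(8\sigma^2)}$, which implies the main theorem of \cite{MTBS}. The exponent is optimal, and as $\sigma\to0$ the bound exceeds the largest possible deficit by a factor of order $1/\sigma$.

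\section{Future Work}
The telescoping sum relies on the ordering of the integers. Products of the kernels $\psi_a$ give a partition of unity for $\Z^d$. It would be interesting to find equally explicit kernels adapted to other lattices.

\begin{thebibliography}{99}

\bibitem{ABAK}
A.~Alvarado, F.~Br\"annstr\"om, E.~Agrell, and T.~Koch.
High-SNR asymptotics of mutual information for discrete constellations with applications to BICM.
\emph{IEEE Trans. Inf. Theory}, 60, 2014. arXiv:1212.6526.

\bibitem{BA}
D.~Barber and F.~Agakov.
The IM algorithm: a variational approach to information maximization.
In \emph{Advances in Neural Information Processing Systems}, 2003.

\bibitem{CC}
Z.~Chen and F.~Cao.
The approximation operators with sigmoidal functions.
\emph{Comput. Math. Appl.}, 58, 2009.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{Furuya}
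T.~Furuya, H.~Kusumoto, K.~Taniguchi, N.~Kanno, and K.~Suetake.
Theoretical error analysis of entropy approximation for Gaussian mixtures.
arXiv:2202.13059.

\bibitem{GST}
A.~Girish, S.~Shamai, and E.~Telatar.
High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity.
arXiv:2601.09864.

\bibitem{Kesal}
M.~Kesal.
A modulo-$\Delta$ entropy power inequality with Shannon's EPI as its large-period limit.
arXiv:2612.45513.

\bibitem{Kingma}
D.~P. Kingma, T.~Salimans, R.~Jozefowicz, X.~Chen, I.~Sutskever, and M.~Welling.
Improved variational inference with inverse autoregressive flow.
In \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{KT}
A.~Kolchinsky and B.~D. Tracey.
Estimating mixture entropy with pairwise distances.
\emph{Entropy}, 19(7):361, 2017. arXiv:1706.02419.

\bibitem{Landauer}
R.~Landauer.
Irreversibility and heat generation in the computing process.
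\emph{IBM J. Res. Develop.}, 5(3):183--191, 1961.

\bibitem{MTBMS}
J.~Melbourne, S.~Talukdar, S.~Bhaban, M.~Madiman, and M.~V. Salapaka.
The differential entropy of mixtures: new bounds and applications.
\emph{IEEE Trans. Inf. Theory}, 68, 2022. arXiv:1805.11257.

\bibitem{MTBS}
J.~Melbourne, S.~Talukdar, S.~Bhaban, and M.~V. Salapaka.
Error bounds on a mixed entropy inequality.
In \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018. arXiv:1805.11260.

\end{thebibliography}

\end{document}
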